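\documentclass[3p,authoryear,preprint,12pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newproof{proof}{Proof}

\journal{}

\begin{document}

\begin{frontmatter}

\title{A Short Proof for Influence Maximization from Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Influence maximization from samples (IMS) asks for an influential seed set in a network that is seen only through random cascades. Zhang, Chen, Sun and Zhang showed that, under the independent cascade model, mild conditions on the seed distribution allow a constant approximation on every network, including networks whose parameters cannot be learned. We give a short, self-contained proof of this result. We overestimate every edge probability and observe that the excess on an edge matters only when a random seed set would not activate its head anyway. The probability of that event is exactly the factor lost in estimating the edge, so the two effects cancel. The proof needs no classification of the nodes and no error analysis for quotients. It gives an approximation ratio at least as good as the original one, and lowers the sample complexity from $\tilde O(n^8/k^2)$ to $\tilde O(n^4)$ for $n$ nodes and $k$ seeds. The guarantees for network inference and for the linear threshold model follow in a few more lines.
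\end{abstract}

\begin{keyword}
influence maximization \sep network inference \sep optimization from samples \sep coupling
\end{keyword}

\end{frontmatter}

\section{Introduction}

In influence maximization, one chooses $k$ seed nodes in a social network so that a random diffusion started from them reaches as many nodes as possible in expectation. When the network is given, the problem has a $(1-1/e-\varepsilon)$-approximation under both the \emph{independent cascade} (IC) model and the \emph{linear threshold} (LT) model \citep{KempeKT03}. \citet{ZhangCSZ21} asked what can be done when only past diffusions are available.

\begin{quotation}
\noindent\textbf{Influence maximization from samples (IMS).}
Cascades on a hidden $n$-node network are observed. In each of them, every node $u$ is a seed independently with a hidden probability $q_u$. Using polynomially many cascades, choose at most $k$ seeds whose spread is within a constant factor of the optimum $\OPT$.
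\end{quotation}

One may try to solve the following problem first.

\begin{quotation}
\noindent\textbf{Network inference.}
From the same data, recover every edge parameter up to a given additive error.
\end{quotation}

Under the IC model this is impossible in general, because the edges into a node that is almost always activated at once leave almost no trace in the data. The main theorem of \citet[Theorem~4]{ZhangCSZ21} says that IMS can be solved nevertheless. Suppose that $\gamma\le q_u\le 1-\gamma$ for all $u$, that $\sum_u q_u\le ck$, and that $k\ge\frac3c\ln\frac3\delta$. Given a $\kappa$-approximation algorithm for known networks and
\begin{equation}\label{eq:old-samples}
t\ \ge\ \frac{36864\,n^8}{\varepsilon^2\delta^2\gamma^3k^2}\ln\frac{36n}{\delta}+\frac{72n^2}{\delta^2}\ln\frac{12n}{\delta}
\end{equation}
cascades, their randomized algorithm has, with probability at least $1-\delta$ over the cascades, expected spread at least
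\begin{equation}\label{eq:old-ratio}
\min\Big\{\frac1{2c},1\Big\}\,\frac{\kappa-\varepsilon}{2}\,\OPT .
\end{equation}

Our contribution is a simpler proof of this guarantee (Theorem~\ref{thm:main}), using a shorter algorithm with the same kind of input. It rests on one cancellation. Let $b_{uv}$ be the probability that $v$ is inactive after one step, given that $u$ is not a seed. For each edge probability $p_{uv}$ we compute an overestimate $\hat p_{uv}$ whose error is $O(\eta/b_{uv})$, where $\eta$ is the sampling error (Lemma~\ref{lem:estimate}). This error can be large. However, once a sampled seed set is added to the solution, the error enters the spread with average weight $b_{uv}$ (Lemma~\ref{lem:coupling}). Thus each edge costs $O(\eta)\cdot\OPT$, whether or not it can be learned.

The same lemmas give the companion results of \citet{ZhangCSZ21} under the IC model, and the same method handles the LT model. The proof of Theorem~\ref{thm:main} does not depend on these additions.

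\subsection{Related Work}

IMS belongs to the optimization-from-samples framework of \citet{BalkanskiRS17}. The closest work is that of \citet{ZhangCSZ21}, which extends the conference paper of \citet{ChenSZZ21}. We know of no other proof of its main theorem. From it we take the identity behind Lemma~\ref{lem:identity}, the use of a sampled seed set to make up for edges that cannot be learned, and the two ways of meeting the budget: subsampling, and reserving part of it.

Overestimating the network is an idea of \citet{ChenSZZ20}. For coverage functions, they optimize over a supergraph of the true graph and show that one sample covers the heads of all false edges. Their analysis splits the nodes according to how likely they are to be covered. Lemma~\ref{lem:coupling} can be read as a version of their argument for random edges, with a weight in place of the split.

Confidence bounds on edge probabilities are standard in online influence maximization \citep{CWYW16}. \citet{LiuDZ25} build lower confidence bounds from cascade data and bound the suboptimality of the resulting seed set under coverage conditions on the data. Bounds on the sensitivity of the spread to the edge probabilities appear in \citet{NarasimhanPS15}, \citet{WangC17} and \citet{WenKVV17}. Lemma~\ref{lem:coupling} is a bound of this kind, proved by the usual coupling. What we add is its weight, which matches the estimation error.

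\subsection{Organization}

Section~\ref{sec:prelim} fixes the model and records two standard facts. Section~\ref{sec:ic} treats the IC model and contains the main theorem. Section~\ref{sec:lt} treats the LT model, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Diffusion and influence maximization}
Let $V$ be a set of $n$ nodes. A \emph{pair} is an ordered pair $(u,v)$ of distinct nodes. An IC network assigns to each pair a probability $p_{uv}\in[0,1]$, which is $0$ for non-edges. We use the live-edge description of the model \citep{KempeKT03}. Draw independent uniform variables $\xi_{uv}\in[0,1)$ and let
\[ L=\{(u,v):\xi_{uv}<p_{uv}\}. \]
The \emph{cascade} from a seed set $S_0$ is $(S_0,S_1,\dots,S_{n-1})$, where $S_\tau$ consists of the nodes at distance at most $\tau$ from $S_0$ in $L$. Write $\Phi_L(S)$ for the set of nodes reachable from $S$ in $L$, including $S$ itself. The \emph{spread} of $S$ is $\sigma^p(S)=\E|\Phi_L(S)|$. It is nondecreasing in $p$, since $L$ is.

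We write $\sigma$ for the spread in the true network. Fix an integer $1\le k\le n$, let $S^*$ maximize $\sigma$ over sets of size at most $k$, and put $\OPT=\sigma(S^*)$. Throughout, $A$ is a $\kappa$-approximation algorithm for known networks: $A(p',j)$ is a set of at most $j$ nodes whose spread under $p'$ is at least $\kappa\max_{|S|\le j}\sigma^{p'}(S)$. The parameters $\varepsilon$ and $\delta$ lie in $(0,1)$.

\paragraph{The sampling setting}
The input consists of $t$ independent cascades $(S_{i,0},\dots,S_{i,n-1})$, $1\le i\le t$. Each seed set is drawn from a distribution $\mathcal D$ that includes every node $u$ independently with probability $q_u$. Neither the network nor $\mathcal D$ is known. The following assumption is in force everywhere.

\begin{assumption}\label{ass:gamma}
For some $\gamma\in(0,1/2]$, every node $u$ has $\gamma\le q_u\le1-\gamma$.
\end{assumption}

\paragraph{Two standard facts}
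The inequality of \citet{Hoeffding63} states that the average of $N$ independent $\{0,1\}$-valued variables differs from its mean by more than $\eta$ with probability at most $2e^{-2\eta^2N}$. We need it for conditional probabilities. For events $H$ and $C$ concerning a cascade, the \emph{empirical value} of $\Pr[H\mid C]$ is the fraction of the samples satisfying $C$ that also satisfy $H$, or $0$ if none satisfies $C$.

\begin{lemma}\label{lem:freq}
If $\Pr[C]\ge\rho>0$ and $0<\eta\le1/2$, then the empirical value of $\Pr[H\mid C]$ in $t$ samples has error greater than $\eta$ with probability at most $2e^{-\rho\eta^2t}$.
\end{lemma}

\begin{proof}
Condition on which samples satisfy $C$, and let $N$ be their number. The error exceeds $\eta$ with probability at most $2e^{-2\eta^2N}$, trivially so if $N=0$. Since $N$ is binomial and $1-e^{-2\eta^2}\ge\eta^2$,
\[ \E\, e^{-2\eta^2N}=\big(1-\Pr[C](1-e^{-2\eta^2})\big)^t\le e^{-\rho\eta^2t}. \qquad\Box \]
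\end{proof}

\begin{lemma}\label{lem:subset}
Let $U\subseteq V$, let $j$ be a positive integer, and let $m\ge\max\{j,|U|\}$. A uniformly random subset $S\subseteq U$ of size $\min\{j,|U|\}$ satisfies $\E\,\sigma(S)\ge\frac jm\,\sigma(U)$.
\end{lemma}

\begin{proof}
Fix $L$. Each node of $\Phi_L(U)$ is reachable from some element of $U$, and that element lies in $S$ with probability at least $j/m$. Sum over the nodes and average over $L$. \qed
\end{proof}

\section{Algorithms under the IC Model}\label{sec:ic}

Section~\ref{sec:inference} computes overestimates of the edge probabilities, and Section~\ref{sec:ims} optimizes over them.

\subsection{Network Inference}\label{sec:inference}

For a pair $(u,v)$ and a set $R\subseteq V$, define
\begin{gather*}
a_{uv}=\Pr[v\notin S_1\mid u\in S_0],\qquad b_{uv}=\Pr[v\notin S_1\mid u\notin S_0],\\
f_{uv}(R)=\one[v\notin R]\prod_{x\in R\setminus\{u\}}(1-p_{xv}).
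\end{gather*}
Thus $f_{uv}(R)$ is the probability that the seeds in $R\setminus\{u\}$ leave $v$ inactive after one step.

\begin{lemma}\label{lem:identity}
For every pair, $b_{uv}=\E_{R\sim\mathcal D}f_{uv}(R)$ and $a_{uv}=(1-p_{uv})\,b_{uv}$.
\end{lemma}

\begin{proof}
Given $S_0$, the probability that $v\notin S_1$ is $f_{uv}(S_0)$ if $u\notin S_0$, and $(1-p_{uv})f_{uv}(S_0)$ if $u\in S_0$. The value $f_{uv}(S_0)$ is determined by $S_0\setminus\{u\}$, so it is independent of the event $u\in S_0$. \qed
\end{proof}

Algorithm~\ref{alg:estimate} returns the largest value of $p_{uv}$ that the second identity allows, up to sampling error.

\begin{algorithm}[ht]
\caption{Overestimate Edge Probabilities}\label{alg:estimate}
\begin{algorithmic}[1]
\REQUIRE Cascades and an accuracy $\eta\in(0,1/2]$.
\STATE For each pair, compute the empirical values $\hat a_{uv}$ and $\hat b_{uv}$ of $a_{uv}$ and $b_{uv}$.
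\STATE Let $\hat p_{uv}$ be the largest $\theta\in[0,1]$ with $\hat a_{uv}\le(1-\theta)\hat b_{uv}+2\eta$, or $0$ if there is none.
\STATE \textbf{return} $\hat p$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:estimate}
Run Algorithm~\ref{alg:estimate} on $t$ cascades. With probability at least $1-4n^2e^{-\gamma\eta^2t}$, every pair satisfies
\begin{equation}\label{eq:estimate}
\hat p_{uv}\ge p_{uv}\qquad\text{and}\qquad b_{uv}(\hat p_{uv}-p_{uv})\le4\eta .
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:freq} and a union bound, with the stated probability all the values $\hat a_{uv}$ and $\hat b_{uv}$ have error at most $\eta$. Fix a pair and drop the subscripts. By Lemma~\ref{lem:identity},
\[ \hat a\le(1-p)b+\eta\le(1-p)\hat b+2\eta . \]
So $\theta=p$ is admissible in line~2. Hence $\hat p\ge p$, and $\hat p$ is admissible too. Therefore
\[ b(\hat p-p)=a-(1-\hat p)b\le\hat a-(1-\hat p)\hat b+2\eta\le4\eta . \qquad\Box \]
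\end{proof}

The main theorem needs nothing more from this subsection. When no node is activated too easily, the lemma also solves network inference.

\begin{corollary}\label{cor:inference}
Suppose that $\Pr[v\in S_1]\le1-\alpha$ for all $v$, where $\alpha\in(0,1]$. If $\eta=\varepsilon\alpha/4$ and $t\ge\frac{16}{\varepsilon^2\alpha^2\gamma}\ln\frac{4n^2}{\delta}$, then with probability at least $1-\delta$ every pair satisfies $0\le\hat p_{uv}-p_{uv}\le\varepsilon$.
\end{corollary}

\begin{proof}
We have $\alpha\le\Pr[v\notin S_1]=q_ua_{uv}+(1-q_u)b_{uv}\le b_{uv}$. Apply Lemma~\ref{lem:estimate}. \qed
\end{proof}

In particular, for $\varepsilon=\beta/2$, the pairs with $\hat p_{uv}>\beta/2$ are all edges, and they include every edge with $p_{uv}>\beta$. This recovers the guarantees of Theorems~1 and~2 of \citet{ZhangCSZ21}, with $\gamma^{-1}$ in place of $\gamma^{-3}$ in the sample size.

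\subsection{Influence Maximization from Samples}\label{sec:ims}

Algorithm~\ref{alg:ims} solves the overestimated instance, adds one sampled seed set, and keeps $k$ of the resulting nodes at random.

\begin{algorithm}[ht]
\caption{IMS under the IC Model}\label{alg:ims}
\begin{algorithmic}[1]
\REQUIRE Cascades $1,\dots,t$, the budget $k$, and $\varepsilon,\delta\in(0,1)$.
\STATE Let $R=S_{1,0}$.
\STATE Compute $\hat p$ by Algorithm~\ref{alg:estimate} from cascades $2,\dots,t$, with $\eta=\varepsilon\delta/(12n^2)$.
\STATE Let $T=A(\hat p,k)$.
\STATE \textbf{return} a uniformly random subset $S^A$ of $T\cup R$ of size $\min\{k,|T\cup R|\}$.
\end{algorithmic}
\end{algorithm}

The only further assumption concerns the seeds, not the network.

\begin{assumption}\label{ass:size}
For some $c>0$, we have $\sum_{u\in V}q_u\le ck$.
\end{assumption}

The next lemma measures how well the extra seeds $R$ compensate for the overestimation.

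\begin{lemma}\label{lem:coupling}
Let $\hat p\ge p$ coordinatewise, and put $\err(R)=\sum_{(u,v)}(\hat p_{uv}-p_{uv})f_{uv}(R)$. For all $T,R\subseteq V$,
\[ \sigma^{\hat p}(T)\le\sigma(T\cup R)+\err(R)\cdot\OPT . \]
\end{lemma}

\begin{proof}
Build live-edge graphs $L\subseteq\hat L$ for $p$ and $\hat p$ from the same variables $\xi$. Call a pair $(u,v)$ \emph{bad} if it lies in $\hat L\setminus L$, $v\notin R$, and $L$ has no edge from $R\setminus\{u\}$ to $v$. This has probability $(\hat p_{uv}-p_{uv})f_{uv}(R)$.

Take a path in $\hat L$ from $T$ to a node $z$. If it lies in $L$, then $z\in\Phi_L(T)$. Otherwise, let $(u,v)$ be its last edge outside $L$, so that $z\in\Phi_L(\{v\})$. If $(u,v)$ is not bad, then $v\in\Phi_L(R)$, and hence $z\in\Phi_L(R)$. It follows that
\[ |\Phi_{\hat L}(T)|\le|\Phi_L(T\cup R)|+\sum_{(u,v)}\one[(u,v)\text{ is bad}]\cdot|\Phi_L(\{v\})| . \]
The two factors in each summand are independent: the first depends only on the edges into $v$, and a simple path starting at $v$ uses none of them. Take expectations and use $\sigma(\{v\})\le\OPT$. \qed
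\end{proof}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:gamma} and~\ref{ass:size}, let $k\ge\frac3c\ln\frac3\delta$ and
\begin{equation}\label{eq:samples}
t\ \ge\ 1+\frac{144\,n^4}{\varepsilon^2\delta^2\gamma}\ln\frac{12n^2}{\delta}.
\end{equation}
On every IC network, Algorithm~\ref{alg:ims} returns at most $k$ nodes, and
\[ \Pr\Big[\E\,\sigma(S^A)\ge\frac{\kappa-\varepsilon}{1+2c}\,\OPT\Big]\ge1-\delta . \]
The probability is over the cascades, and the expectation is over line~4.
\end{theorem}

\begin{proof}
With probability at least $1-\delta$, the following three statements all hold.
\begin{enumerate}
\item[(i)] \emph{Every pair satisfies \eqref{eq:estimate}.} By Lemma~\ref{lem:estimate} and \eqref{eq:samples}, this fails with probability at most $\delta/3$.
\item[(ii)] $\err(R)\le\varepsilon$. Condition on cascades $2,\dots,t$ for which (i) holds. Then $\hat p$ is fixed, $R$ still has distribution $\mathcal D$, and $\err(R)\ge0$. By Lemma~\ref{lem:identity},
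\[ \E\,\err(R)=\sum_{(u,v)}(\hat p_{uv}-p_{uv})\,b_{uv}\le4\eta n^2=\varepsilon\delta/3 . \]
By Markov's inequality, (ii) fails with conditional probability at most $\delta/3$.
\item[(iii)] $|R|\le2ck$. Since $\E\,2^{|R|}=\prod_u(1+q_u)\le e^{ck}$, Markov's inequality shows that this fails with probability at most $(e/4)^{ck}\le e^{-ck/3}\le\delta/3$.
\end{enumerate}
By (i), $\sigma^{\hat p}(T)\ge\kappa\,\sigma^{\hat p}(S^*)\ge\kappa\,\OPT$. Lemma~\ref{lem:coupling} and (ii) then give $\sigma(T\cup R)\ge(\kappa-\varepsilon)\OPT$. By (iii), $|T\cup R|\le(1+2c)k$, and Lemma~\ref{lem:subset} completes the proof. \qed
\end{proof}

Theorem~\ref{thm:main} implies the original guarantee. Condition \eqref{eq:old-samples} implies \eqref{eq:samples}, because $k\le n$ and $\ln\frac{12n^2}{\delta}\le2\ln\frac{36n}{\delta}$. The bound \eqref{eq:old-ratio} follows from $1+2c\le2\max\{2c,1\}$ when $\kappa\ge\varepsilon$, and it is trivial otherwise.

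\paragraph{Preserving the approximation ratio}
Subsampling can be avoided in two situations, which correspond to Theorems~5 and~3 of \citet{ZhangCSZ21}.

\begin{corollary}\label{cor:small}
Under the hypotheses of Theorem~\ref{thm:main} with $c=\varepsilon<1/3$, replace lines~3 and~4 by $T=A(\hat p,k-|R|)$ and $S^A=T\cup R$, returning $\emptyset$ if $|R|\ge k$. Then $|S^A|\le k$, and $\sigma(S^A)\ge(\kappa-3\varepsilon)\OPT$ with probability at least $1-\delta$.
\end{corollary}

\begin{proof}
Assume (i)--(iii), so that $k-|R|\ge(1-2\varepsilon)k>0$. By Lemma~\ref{lem:subset}, some subset of $S^*$ with at most $k-|R|$ nodes has spread at least $(1-2\varepsilon)\OPT$. Hence $\sigma^{\hat p}(T)\ge\kappa(1-2\varepsilon)\OPT$. Lemma~\ref{lem:coupling} holds for every $T$, and by (ii) it loses at most $\varepsilon\,\OPT$. \qed
\end{proof}

\begin{corollary}\label{cor:alpha}
Suppose that $\Pr[v\in S_1]\le1-\alpha$ for all $v$; Assumption~\ref{ass:size} is not needed. Compute $\hat p$ with $\eta=\varepsilon\alpha/(4n^2)$ from $t\ge\frac{16n^4}{\varepsilon^2\alpha^2\gamma}\ln\frac{4n^2}{\delta}$ cascades. Then $\sigma(A(\hat p,k))\ge(\kappa-\varepsilon)\OPT$ with probability at least $1-\delta$.
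\end{corollary}

\begin{proof}
Corollary~\ref{cor:inference} with accuracy $\varepsilon/n^2$ gives $\hat p\ge p$ and $\err(\emptyset)\le\varepsilon$. Apply Lemma~\ref{lem:coupling} with $R=\emptyset$. \qed
\end{proof}

\paragraph{Discussion}
The original proof uses a separate batch of samples to split the nodes by their one-step activation probability. For the nodes that are rarely inactive, it sets all incoming probabilities to $1$ and compares the resulting intermediate network with the true one. For the other nodes, it propagates the errors of three estimates through a quotient, in both directions, and then invokes a sensitivity bound of \citet{NarasimhanPS15}. Here the weight $b_{uv}$ replaces the split and the intermediate network. We never divide by $b_{uv}$ in proving Theorem~\ref{thm:main}, and since $\hat p\ge p$, one direction of the sensitivity bound is just monotonicity.

The original theorems are phrased for particular algorithms. We have proved their guarantees for the algorithms above, which also call $A$ once, and we make no claim about the original ones. Unlike the original estimator, Algorithm~\ref{alg:estimate} takes its accuracy $\eta$ as an input. In Theorem~\ref{thm:main}, this value depends only on $\varepsilon$, $\delta$ and $n$.

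\section{Algorithms under the LT Model}\label{sec:lt}

An LT network has weights $w_{uv}\ge0$ with $\sum_uw_{uv}\le1$ for every $v$. Each node draws an independent uniform threshold in $[0,1]$, and becomes active one step after the total weight from active nodes reaches it. \citet{KempeKT03} showed that the spread is $\sigma^w(S)=\E|\Phi_L(S)|$, where each node $v$ independently puts at most one incoming edge into $L$, choosing $(u,v)$ with probability $w_{uv}$. In this section, $A$, $S^*$ and $\OPT$ refer to this model.

Here we underestimate, which preserves the constraint on the weights without rescaling. For each pair, put
\[ a'_{uv}=\Pr[v\notin S_1\mid u\in S_0,\ v\notin S_0],\qquad b'_{uv}=\Pr[v\notin S_1\mid u\notin S_0,\ v\notin S_0]. \]
From the empirical values $\hat a'_{uv}$ and $\hat b'_{uv}$, compute $\hat w_{uv}=\max\{0,\hat b'_{uv}-\hat a'_{uv}-2\eta\}$.

\begin{theorem}\label{thm:lt}
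Under Assumption~\ref{ass:gamma}, let $0<\eta\le1/2$ and $t\ge\frac{1}{\gamma^2\eta^2}\ln\frac{4n^2}{\delta}$. With probability at least $1-\delta$, every pair satisfies $w_{uv}-4\eta\le\hat w_{uv}\le w_{uv}$. In that event $\hat w$ is an LT network, and
\[ \sigma^w(A(\hat w,k))\ge(\kappa-4\eta n^2)\,\OPT . \]
\end{theorem}

\begin{proof}
Given a seed set $S_0$ that avoids $v$, the probability that $v\notin S_1$ is $1-\sum_{x\in S_0}w_{xv}$. The seeds are independent, so $b'_{uv}-a'_{uv}=w_{uv}$. Both conditioning events have probability at least $\gamma^2$. Lemma~\ref{lem:freq} and a union bound now give the first claim.

Let $L$ be a live-edge graph for $w$. Keep each of its edges $(u,v)$ independently with probability $\hat w_{uv}/w_{uv}$. The result $\hat L\subseteq L$ is a live-edge graph for $\hat w$, so $\sigma^{\hat w}\le\sigma^w$. Considering the last edge of a path outside $\hat L$, as in Lemma~\ref{lem:coupling}, gives
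\[ |\Phi_L(S^*)|\le|\Phi_{\hat L}(S^*)|+\sum_{(u,v)}\one[(u,v)\in L\setminus\hat L]\cdot|\Phi_{\hat L}(\{v\})| . \]
The two factors are again independent, since different nodes choose their incoming edges independently. Taking expectations, we get $\OPT\le\sigma^{\hat w}(S^*)+4\eta n^2\,\OPT$. Hence $T=A(\hat w,k)$ satisfies
\[ \sigma^w(T)\ge\sigma^{\hat w}(T)\ge\kappa\,\sigma^{\hat w}(S^*)\ge(\kappa-4\eta n^2)\,\OPT . \qquad\Box \]
\end{proof}

The choice $\eta=\varepsilon/4$ solves network inference with $\frac{16}{\varepsilon^2\gamma^2}\ln\frac{4n^2}{\delta}$ cascades. The choice $\eta=\varepsilon/(4n^2)$ gives a $(\kappa-\varepsilon)$-approximation with $n^4$ times as many. These are the guarantees of Theorems~6 and~7 of \citet{ZhangCSZ21}, with fewer samples.

\section{Conclusion and Future Work}\label{sec:conclusion}

Under the IC model, the probability that controls how well an edge can be estimated also controls how much that edge matters once a sampled seed set is added. Keeping this probability as a weight gives the constant approximation for IMS directly.

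We have not tried to optimize the sample size, and we do not know the best possible dependence on $n$. Lemma~\ref{lem:coupling} makes no assumption on the seed distribution. An extension to correlated seeds would therefore mainly require a substitute for Lemma~\ref{lem:identity}.

\end{document}
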